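# Model pursuit in the additive accelerated failure time model under log-concave designs: the sharp cost of dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model pursuit sorts the covariates of an additive model into those with no effect, a linear effect and a nonlinear effect. We determine how well this can be done when the covariates are known only to be log-concave and not collinear. We prove that shifting a log-concave vector in $\mathbb R^d$ by Mahalanobis distance $t$ changes its law by at most $52t\sqrt d$ in total variation. Hence the best nonparametric predictor of one covariate from the others improves on the mean squared error of the best linear predictor by at most a factor of order $d$. Both orders are sharp.

We apply this to the additive accelerated failure time model with $\alpha$-Hölder components, $\alpha>1$, and bounded variance inflation factors. We assume conditionally independent censoring with root-$n$ estimable weights, sub-Gaussian weighted errors, and a growth condition that allows $d\le n^{1/3}/\log^2n$ when $\alpha\ge2$. The minimax rate for one component, on an interval where its covariate has density bounded below, is $n^{-\alpha/(2\alpha+1)}+\sqrt{d/n}$. The smallest effect size that permits recovery of the structure is $n^{-2\alpha/(4\alpha+1)}+\sqrt{d/n}$, up to a logarithmic factor.

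**Keywords** Additive AFT model · Model pursuit · Concurvity · Log-concave distribution · Minimax rate

**Mathematics Subject Classification** 62G08 · 62N01 · 52A23

## 1 Introduction

The additive accelerated failure time (AFT) model writes the log survival time as a sum of univariate effects and an error. Zhang et al. (2011) and Huang et al. (2012) developed methods for deciding which effects in an additive model are linear. Liu et al. (2021) studied this problem together with variable selection, for censored data and $d=o(n^{1/4})$ covariates. One of their main aims was a weak identifiability condition, namely that the covariates are not linearly dependent.

Linear independence alone cannot suffice. If $X_1$ is uniform on $[-1,1]$ and $X_2=2X_1^2-1$, the two are uncorrelated, yet a linear effect of $X_2$ is also a nonlinear effect of $X_1$. This is concurvity (Buja et al. 1989). The theory of Liu et al. (2021), like that of Stone (1985), excludes it by bounding the joint density above and below. For growing $d$, such bounds leave room for very little dependence.

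Other work assumes a compatibility or angle condition on spaces of additive functions (Meier et al. 2009; Wahl 2014; Gregory et al. 2021). Guo and Zhang (2022) deduced such conditions from a correlation matrix for hidden pairwise Gaussian designs. Among log-concave designs, Glazer and Mikulincer (2022, 2026) obtained variance lower bounds for polynomials under product measures, $L^p$ balls and measures with coordinate symmetries. The Kannan–Lovász–Simonovits theorem (Bizeul et al. 2026) covers all log-concave measures, but it bounds variances from above.

We show that under log-concavity the covariance matrix does control concurvity, and we find the sharp loss. There are three contributions.

1. Theorem 1 bounds the total variation between a log-concave law and its translates. It requires no symmetry, smoothness or eigenvalue bound. The inscribed-ball argument for convex bodies (see Kannan et al. 1995) gives a factor of order $d$, and we know of no better general bound. We obtain the optimal order $\sqrt d$.
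2. Proposition 1 turns this into an identifiability inequality for one component. The effect of the other covariates may be any measurable function, additive or not.
3. Under the conditions of Sect. 4, Theorems 2 and 3 give the minimax rate of estimation and, up to a logarithm, that of model pursuit. Dependence adds the term $\sqrt{d/n}$ to each univariate rate. Thus the univariate estimation rate holds uniformly over these designs exactly when $d=O(n^{1/(2\alpha+1)})$.

The proof of Theorem 1 uses moment maps (Cordero-Erausquin and Klartag 2015; Klartag 2014; Fathi 2019). The tensor inequality in Lemma 2, and its use to bound a variance by duality, are recalled from the proof of the logarithmic Brunn–Minkowski inequality by OpenAI (2026), where the measure is even. That attribution is from memory, and we claim no novelty for this step. We prove it in full because we need it without symmetry. The new steps are the passage from that variance bound to the overlap of translates, the statistical analysis and the least favourable design.

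Section 2 presents the identifiability results and the estimator, and Sect. 3 gives the algorithm. Section 4 states the minimax results. Section 5 contains examples, and Sect. 6 discusses limitations. All proofs are in the Appendix.

## 2 Estimation procedures

Let the log survival time satisfy

$$T=a_0+\sum_{j=1}^d g_j(X_j)+\varepsilon,\qquad E(\varepsilon\mid X)=0. \tag{1}$$

With log censoring time $T^c$, we observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,T^c)$ and $\delta=1\{T\le T^c\}$. Let $M_1$, $M_2$ and $M_3$ index the components that are nonaffine, affine but nonconstant, and constant, respectively.

Write $X_{-j}$ for $X$ without its $j$th coordinate. The effect of $X_j$ can be separated from the others if $X_j$ still varies when $X_{-j}$ is fixed. Our main theorem measures this variation. We use the convention $d_{\rm TV}\in[0,1]$.

**Theorem 1** *Let $X$ have a log-concave density on $\mathbb R^d$ and covariance matrix $\Sigma$. For every $u\in\mathbb R^d$,*

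$$d_{\rm TV}(X,X+u)\le52\sqrt{d\,u^T\Sigma^{-1}u}. \tag{2}$$

*Consequently, for every $j$,*

$$E\operatorname{Var}(X_j\mid X_{-j})\ge\frac1{33000\,d\,(\Sigma^{-1})_{jj}}. \tag{3}$$

Here $1/(\Sigma^{-1})_{jj}$ is the residual variance in the linear regression of $X_j$ on $X_{-j}$. A small diagonal shift of a cube shows that the order in (2) is sharp. Example 2 below does the same for (3).

Fix $c_0\in(0,1)$. We call the design *regular* if the law of $X$ is at least $c_0\mu$, where $\mu$ is a log-concave probability measure such that

- its covariance matrix satisfies $\max_j(\Sigma^{-1})_{jj}\le1/c_0$;
- each of its marginal densities is at least $c_0$ on $[-2,2]$.

The main case is $X\sim\mu$. We assess the components on $I=[-1,1]$. Let $L_k$ be the orthonormal Legendre polynomials on $I$, and put

$$\theta_k(f)=\int_I fL_k,\qquad v_k=1+d/k^2\qquad(k\ge1).$$

**Proposition 1** (Identifiability) *For a regular design, every $j$, and all measurable $f$ and $R$ with $f\in L^2(I)$,*

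$$\sum_{k\ge1}\frac{\theta_k(f)^2}{v_k}\le C\,E\{f(X_j)+R(X_{-j})\}^2, \tag{4}$$

*where $C$ depends only on $c_0$.*

Thus concurvity affects only degrees up to order $\sqrt d$. Moreover, $\sum_{k\le m}v_k\le m+2d$. This is why its cost is added to the univariate risk instead of multiplying it.

To handle censoring, let $G(t\mid x)=P(T^c\ge t\mid X=x)$, and let $\widehat G$ estimate $G$. Following Koul et al. (1981), define

$$\widehat Y_i=\delta_iY_i/\widehat G(Y_i\mid X_i).$$

For each $j$, let $\mathcal V_j$ be the additive space of piecewise polynomials specified in Sect. 3.2. We minimize $\sum_i\{\widehat Y_i-F(X_i)\}^2$ over $F\in\mathcal V_j$, and denote by $\widehat\theta_{jk}$ the $k$th Legendre coefficient of the $j$th component of a minimizer. The estimator of $g_j$, centred on $I$, is

$$\widehat g_j=\sum_{k=1}^{m_0}\widehat\theta_{jk}L_k. \tag{5}$$

## 3 Computational algorithm

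### 3.1 Selection algorithm

The algorithm requires only least squares fits and does not use the design density.

**Step 1** For each $j$, compute the coefficients separately on two halves of the sample, obtaining $\widehat\theta^{(1)}_{jk}$ and $\widehat\theta^{(2)}_{jk}$.

**Step 2** Put $j$ in $\widehat M_1$ if
$$S_j:=\sum_{k=2}^{m_1}\widehat\theta^{(1)}_{jk}\widehat\theta^{(2)}_{jk}>\rho_n^2.$$

**Step 3** Put each remaining $j$ in $\widehat M_2$ if $|\widehat\theta^{(1)}_{j1}|>\rho_n$, and in $\widehat M_3$ otherwise.

### 3.2 Tuning parameter selection

Let $\alpha>1$ be the smoothness, and let $r=\lceil\alpha\rceil-1$. Set

$$m_0=\lceil n^{1/(2\alpha+1)}\rceil,\quad m_1=\lceil n^{2/(4\alpha+1)}\rceil,\quad b=\frac{c_0^{3/2}}{208\sqrt d},\quad N=\lceil4/b\rceil,\quad J=N\lceil n^{1/(2\alpha)}/N\rceil .$$

The components in $\mathcal V_j$ are piecewise polynomials of degree $r$, with no continuity constraint, on equally spaced grids covering $[-B_n,B_n]$, where $B_n=4c_0^{-1}\log n$. For $x_j$, the grid contains $\pm1$ and has mesh $2/J$. For the other coordinates, its mesh is $(d\sqrt n)^{-1/\alpha}$. Finally, put

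$$r_n=n^{-2\alpha/(4\alpha+1)}+\sqrt{d/n},$$

and choose any $\rho_n$ such that $\rho_n/(r_n\sqrt{\log n})\to\infty$.

## 4 Asymptotic properties

The dimension and the distribution may vary with $n$, while $c_0$ and $\alpha$ are fixed. We use the following conditions.

(C1) The design is regular, and $E\exp(c_0|X_j|)\le2$ for all $j$.

(C2) For all $j$, $x$ and $x'$, we have $|g_j^{(r)}(x)-g_j^{(r)}(x')|\le|x-x'|^{\alpha-r}$.

(C3) $T$ and $T^c$ are independent given $X$, and $G(T\mid X)>0$ almost surely. The weighted error $e=\delta Y/G(Y\mid X)-E(T\mid X)$ satisfies $E\{\exp(c_0e^2)\mid X\}\le2$.

(C4) $n^{-1}\sum_i\{\widehat Y_i-\delta_iY_i/G(Y_i\mid X_i)\}^2=O_p(n^{-1})$.

(C5) $d\,(d\sqrt n)^{1/\alpha}\max(n^{1/(2\alpha)},\sqrt d)\log^2n=o(n)$.

The moment bound in (C3) holds for small $c_0$ if $T$ is bounded and $G(T\mid X)$ is bounded below. It also holds for uncensored data with conditionally sub-Gaussian errors. Example 3 verifies (C4) for Kaplan–Meier weights. Condition (C5) holds if $\alpha\ge2$ and $d\le n^{1/3}/\log^2n$. No sparsity is assumed.

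Write $\|f\|_I^2=\inf_c\int_I(f-c)^2$, and let $\Delta_j$ be the $L^2(I)$ distance from $g_j$ to the affine functions. A model is *$\rho$-separated* if $\Delta_j\ge\rho$ for $j\in M_1$ and $|\theta_1(g_j)|\ge\rho$ for $j\in M_2$.

**Theorem 2** *Along any sequence of models satisfying (C1)–(C5):*

*(i) for every choice of $j=j_n$,*
$$\|\widehat g_j-g_j\|_I=O_p\big(n^{-\alpha/(2\alpha+1)}+\sqrt{d/n}\big);$$

*(ii) if the models are $2\rho_n$-separated, then $P(\widehat M_l=M_l,\ l=1,2,3)\to1$.*

**Theorem 3** *Let $c_0$ be a sufficiently small absolute constant, and let $2\le d\le n$. Consider the uncensored models with independent $N(0,1)$ errors and log-concave designs that satisfy (C1) and (C2). There is $c=c(\alpha)>0$ such that the following hold for large $n$, even if the design law is known.*

*(i) Every estimator of $g_1$ has, under some model, error at least $c(n^{-\alpha/(2\alpha+1)}+\sqrt{d/n})$ in $\|\cdot\|_I$ with probability at least $1/4$.*

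*(ii) Every estimator of $(M_1,M_2,M_3)$ is wrong with probability at least $1/4$ under some $cr_n$-separated model.*

*(iii) If $d^\alpha\log^2n\le n$, assertion (ii) already holds for deciding whether $1\in M_1$.*

For $\alpha=2$, dependence determines the minimax estimation rate once $d\gg n^{1/5}$. It determines the selection threshold, up to a logarithm, once $d\gg n^{1/9}$. Both transitions occur within the range $d=o(n^{1/4})$ studied by Liu et al. (2021). Their joint density bound excludes the designs responsible for them.

## 5 Examples

**Example 1** After suitable centring and scaling, every log-concave design with bounded variance inflation factors is regular. Indeed, a centred log-concave variable with standard deviation $\varsigma$ has density at most $1/\varsigma$, and at least $1/(16\varsigma)$ on $[-\varsigma/9,\varsigma/9]$ (Lovász and Vempala 2007; see Glazer and Mikulincer 2022, proof of Lemma 4). The largest eigenvalue of $\Sigma$ may grow with $d$, as in factor models. Mixtures in which one such component has weight bounded below are also regular. So are densities bounded below by a constant multiple of the uniform density on $[-2,2]^d$.

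**Example 2** (Least favourable design) Let $s=d-1$ and $1\le\kappa\le\sqrt s$. Let $(D_1,\dots,D_s,D_0)$ be Dirichlet with parameters $(1/\kappa,\dots,1/\kappa,1)$, and let $X_1$ be an independent uniform variable on $[-1,1]$. Define

$$Z_l=\kappa^{-1}\log(sD_l/\kappa),\qquad X_{l+1}=Z_l+X_1/\sqrt s .$$

We check in the Appendix that $X$ is log-concave, with covariance eigenvalues in $[1/12,12]$. Nevertheless, the additive function

$$F_\kappa(X)=\frac s\kappa e^{\kappa X_1/\sqrt s}-\sum_{l=1}^s e^{\kappa X_{l+1}}=\frac s\kappa D_0\,e^{\kappa X_1/\sqrt s} \tag{6}$$

satisfies $EF_\kappa^2\le2e^2$. For $\kappa=1$, its first component is $s+\sqrt s\,x+O(1)$. For $\kappa=\sqrt s$, it is $\sqrt s\,e^x$. So the other covariates can conceal either a slope or a nonlinear effect of size $\sqrt d$.

**Example 3** Suppose that $T$ is bounded and continuously distributed, $T^c$ is independent of $(T,X)$, and $G(T)\ge c_0$. Let $\widehat G$ be the maximum of $c_0$ and the left-continuous Kaplan–Meier estimator of $G$. Then (C4) holds, as shown at the end of the Appendix.

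## 6 Concluding remarks

For log-concave covariates, the ordinary variance inflation factors control the identifiability of each additive component. In the range (C5), the worst-case cost of nonlinear dependence is an added $\sqrt{d/n}$.

The statistical results have limitations. The tuning uses $\alpha$ and $c_0$, a logarithmic gap remains for selection, and informative censoring is not covered. The threshold $r_n$ concerns the full three-way classification. For the linear–nonlinear decision alone, we prove its sharpness only when $d^\alpha\log^2n\le n$. The case $d\gg n$ requires preliminary screening. Since marginals of regular designs are regular, Theorem 2 applies after screening on an independent sample, provided that all active covariates are retained and their number, together with the other retained covariates, satisfies (C5).

## Appendix: Proofs

We write $a\lesssim a'$ for $a\le Ca'$. In Lemmas 1–3, unspecified constants may depend on the dimension and on the smooth measure under consideration. Afterwards they depend only on $c_0$ and $\alpha$.

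**Lemma 1** *Let $\nu=e^{-\psi}dx$ be a centred probability measure on $\mathbb R^q$, with $\psi$ smooth and $\epsilon\,{\rm Id}\preceq\nabla^2\psi\preceq\epsilon^{-1}{\rm Id}$. There is a smooth convex $\varphi$ such that $\nabla\varphi$ is a diffeomorphism of $\mathbb R^q$ carrying $e^{-\varphi}dy$ to $\nu$, and $0\prec\nabla^2\varphi\preceq\epsilon^{-1}{\rm Id}$.*

*Proof* This is essentially known (Fathi 2019), and we give the approximation argument. Let $\nu_R$ be $\nu$ conditioned on a ball of radius $R$ and recentred. For such a measure, there is a smooth convex $\varphi_R$ on $\mathbb R^q$ whose gradient carries $e^{-\varphi_R}dy$ to $\nu_R$ (Berman and Berndtsson 2013). Its Hessian is bounded (Klartag 2014, Theorem 1). Put $\Lambda=\sup\|\nabla^2\varphi_R\|$. The source potential has Hessian at most $\Lambda$, and the target is $\epsilon$-strongly log-concave. Caffarelli's (2000) contraction theorem therefore gives $\Lambda\le\sqrt{\Lambda/\epsilon}$, so $\Lambda\le1/\epsilon$.

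Let $S_R$ be the covariance of $e^{-\varphi_R}$. The Fisher information of this density is $\operatorname{Cov}(\nu_R)$, so the Cramér–Rao inequality bounds $S_R$ below uniformly in large $R$. For unit $u$, the uniform exponential envelope for isotropic log-concave densities in fixed dimension gives

$$1\lesssim\int|u\cdot x|\,d\nu_R=\int|\partial_ue^{-\varphi_R}|\lesssim|S_R^{-1/2}u|.$$

Hence $S_R$ is also bounded above. After centring, a subsequence of these densities converges in $L^1$, and locally uniformly inside the support of its limit. The Hessian bound then gives local $C^1$ convergence of $\varphi_R$ on all of $\mathbb R^q$. The gradient of the limit $\varphi$ carries $e^{-\varphi}dy$ to $\nu$.

A monotone transport between positive $C^{k,\beta}_{\rm loc}$ densities on $\mathbb R^q$ is a $C^{k+1,\beta}_{\rm loc}$ diffeomorphism (Cordero-Erausquin and Figalli 2019). Iterating this statement proves smoothness. □

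In the next two proofs, repeated indices are summed and $E$ denotes integration against $\nu$. Put $x=\nabla\varphi(y)$ and $\tau(x)=\nabla^2\varphi(y)$. Let

$$\partial_k=\partial/\partial x_k,\qquad D_k=\partial/\partial y_k=\tau_{kj}\partial_j.$$

Subscripts on $u$ and $\psi$ denote $x$-derivatives. The adjoints in $L^2(\nu)$ are $\partial_k^*=\psi_k-\partial_k$ and $D_k^*=x_k-D_k$. The operator

$$A=\partial_k^*D_k=D_k^*\partial_k=x_k\partial_k-\tau_{jk}\partial_j\partial_k$$

is symmetric, with $E(uAw)=E(\nabla u^T\tau\nabla w)$ for compactly supported $u$. The tensor $\Phi_{ijk}=D_k\tau_{ij}$ is fully symmetric.

**Lemma 2** *For $u\in C_c^\infty(\mathbb R^q)$, put $H=\nabla^2u$, $B=\tau H$, $M=\tau H\tau$ and $f=A(A-1)u$. Then, for every smooth $w$,*

$$E(wf)=E\operatorname{tr}(M\nabla^2w), \tag{7}$$

*and*

$$E\operatorname{tr}(\nabla^2\psi\,M\tau^{-1}M)\le Ef^2. \tag{8}$$

*Proof* Define $W_i=\partial_j^*M_{ij}=D_k^*B_{ik}$. Direct differentiation gives

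$$W_i=x_k\tau_{ia}u_{ak}-\Phi_{iak}u_{ak}-\tau_{ia}\tau_{kj}u_{akj}=D_i(A-1)u.$$

Thus $f=\partial_i^*W_i=\partial_i^*\partial_j^*M_{ij}$, which proves (7).

Let $\mathcal N_{il}=\partial_lW_i$. Integration by parts gives

$$Ef^2=E\operatorname{tr}\mathcal N^2+E(W^T\nabla^2\psi\,W).$$

Since $W$ is a gradient in $y$, the matrix $\mathcal N\tau$ is symmetric. So is $B\tau$, and hence $\operatorname{tr}(\mathcal N-B)^2\ge0$. Therefore

$$Ef^2\ge2E\operatorname{tr}(\mathcal NB)-E\operatorname{tr}B^2. \tag{9}$$

Commuting $\partial_l$ with $D_k^*$ yields
$$\mathcal N_{il}=B_{il}+D_k^*\partial_lB_{ik}-(\partial_l\tau_{kj})\partial_jB_{ik}.$$
It follows that

$$E\operatorname{tr}(\mathcal NB)=E(\operatorname{tr}B^2+I_1),\qquad I_1=(D_kB_{li})\partial_lB_{ik}-B_{li}(\partial_l\tau_{kj})\partial_jB_{ik}. \tag{10}$$

Next, differentiate the change-of-variables identity $\psi=\varphi+\log\det\tau$ twice in $y$. With $A$ acting entrywise, this gives

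$$\tau\nabla^2\psi\,\tau=\tau-A\tau-\Gamma,\qquad\Gamma_{ij}=\operatorname{tr}\{\tau^{-1}(D_i\tau)\tau^{-1}(D_j\tau)\}.$$

Contract with $H\tau H$ and integrate by parts. The left side of (8) becomes

$$E(\operatorname{tr}B^2-I_2),\qquad I_2=\Phi_{ijk}\,\partial_k(H\tau H)_{ij}+\operatorname{tr}(\Gamma H\tau H). \tag{11}$$

By (9)–(11), it suffices to prove $2I_1+I_2\ge0$ pointwise. Both scalars are invariant under the changes of variables $x\mapsto Sx$, $y\mapsto S^{-T}y$. We may thus assume $\tau={\rm Id}$ at the point considered. Put

$$P_{kli}=u_{kli},\qquad Q_{kli}=\Phi_{kla}H_{ai},\qquad Q'_{kli}=Q_{ilk}.$$

Then $\partial_kB_{li}=P_{kli}+Q_{kli}$. The tensor $P$ is fully symmetric, and $Q$ is symmetric in its first two indices. Substitution gives

$$
\begin{aligned}
I_1&=\{|P|^2+2\langle P,Q\rangle+\langle Q,Q'\rangle\}-\{\langle P,Q\rangle+\langle Q,Q'\rangle\},\\
I_2&=2\langle P,Q\rangle+\langle Q,Q'\rangle+|Q|^2.
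\end{aligned}
$$

Hence $2I_1+I_2=\frac12|2P+Q+Q'|^2\ge0$. □

**Lemma 3** *Let $U_1,U_2:\mathbb R^q\to(-\infty,\infty]$ be convex and lower semicontinuous. Let $\nu$ be a probability measure with density proportional to $e^{-U_1-U_2}$. Then*

$$\inf_{\ell\ {\rm affine}}\int(U_1-\ell)^2d\nu\le q.$$

*Proof* First suppose that both functions are smooth, $U_1$ is Lipschitz, and a translate of $\nu$ satisfies Lemma 1. We may assume that $\nu$ is centred. We have $0\preceq\nabla^2U_1\preceq\nabla^2\psi$, and

$$E\operatorname{tr}(\tau\nabla^2\psi)=E(D_k\psi_k)=E(x\cdot\nabla\psi)=q.$$

For $f$ as in Lemma 2, equations (7), (8) and the Cauchy–Schwarz inequality give

$$\{E(U_1f)\}^2\le E\operatorname{tr}(\nabla^2U_1\,\tau)\;E\operatorname{tr}(\nabla^2U_1\,M\tau^{-1}M)\le q\,Ef^2.$$

So the projection of $U_1$ on the closure of the space of such $f$ has squared norm at most $q$. It remains to show that any $v\in L^2(\nu)$ orthogonal to that space is affine.

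By elliptic regularity, $v$ is smooth, and $w=(A-1)v$ satisfies $Aw=0$. Norms in this paragraph are in $L^2(\nu)$, with gradients measured by the form $\tau$. Take a smooth cutoff $\chi(x)=\chi_0(x/R)$, equal to one for $|x|\le R$. As $\tau$ is bounded, $|\nabla\chi|\lesssim1/R$ and $|A\chi|\lesssim1$. For a solution of $Az=\lambda z$ with $\lambda\in\{0,1\}$, and any compactly supported smooth $\zeta$, integration by parts gives

$$\|\zeta\nabla z\|^2\le2\lambda\|\zeta z\|^2+4\|z\nabla\zeta\|^2. \tag{12}$$

Using (12) with $\zeta=\chi^3$, we obtain

$$\|\chi^2w\|^2=E\{v(A-1)(\chi^4w)\}\lesssim\|v\|(\|\chi^2w\|+\|\chi^3\nabla w\|)\lesssim\|v\|\,\|\chi^2w\|.$$

Thus $w\in L^2(\nu)$. Taking $\zeta=\chi$ in (12) and letting $R\to\infty$ shows that $w$ is constant. Then $z=v+w$ solves $Az=z$, and (12) gives $\|\nabla z\|<\infty$. For $u=\chi z$, both $u$ and $Au$ therefore converge to $z$ in $L^2(\nu)$. By (7),

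$$E\operatorname{tr}(\tau\nabla^2u)^2=\|Au\|^2-E(uAu)\to0.$$

Hence $\nabla^2z=0$, as required.

For general $U_i$, take its infimal convolution with $k|\cdot|$, and smooth this with a symmetric mollifier supported in a ball of radius $k^{-2}$. Add $|x|^2/k$ to the second function. The resulting pairs satisfy the preceding assumptions and converge pointwise.

The infimal convolutions increase with $k$. Since $U_1+U_2$ is coercive, their sum is coercive for large $k$, by convexity and compactness of spheres. Mollification only increases a convex function, so dominated convergence applies to the normalizing constants. The best affine approximants are bounded, as one sees by restricting the integral to a ball inside the support of $\nu$. Fatou's lemma along a subsequence completes the proof. □

**Proof of Theorem 1.** *Step 1: convex bodies.* Let $(V,Z)\in\mathbb R\times\mathbb R^q$ be uniform on a convex body

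$$K=\{(v,z):a_-(z)\le v\le a_+(z)\}.$$

The function $a_-$ is convex, while $a_+$ and the chord length $w=a_+-a_-$ are concave. Put $U=V-a_-(Z)$. For $h\ge0$,

$$P(U>h)=\frac{|K\cap(K+he_1)|}{|K|},$$

which is continuous and log-concave in $h$. Choose $L$ with $P(U>L)=e^{-1}$. Then $P(U>h)\le e^{-h/L}$ for $h\ge L$. With $\lambda=1/(2L)$, it follows that $Ee^{\lambda U}\le3$ and $EU^2\le3L^2$.

On the projection of $K$, define the probability measure

$$d\nu=\frac{e^{\lambda w(z)}-1}{\lambda|K|\,Ee^{\lambda U}}\,dz.$$

Since $Z$ has density $w/|K|$, its law is at most $3\nu$. Up to a constant, the potential of $\nu$ is

$$\lambda a_-+\{-\lambda a_+-\log(1-e^{-\lambda w})\}.$$

Both summands are convex, because $t\mapsto-\log(1-e^{-t})$ is convex and decreasing. Lemma 3, with $U_1=\lambda a_-$, gives

$$\inf_{\ell\ {\rm affine}}E\{a_-(Z)-\ell(Z)\}^2\le3q/\lambda^2=12qL^2.$$

Therefore

$$\inf_{\ell\ {\rm affine}}E\{V-\ell(Z)\}^2\le(\sqrt{12q}+\sqrt3)^2L^2\le15(q+1)L^2. \tag{13}$$

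*Step 2: general densities.* By a linear change of variables, assume that $\Sigma={\rm Id}$ and $u=he_1$ with $h>0$. Write the density as $p=e^{-\Psi}$, with $\Psi$ lower semicontinuous, and put $S=\Psi-E\Psi(X)$. The varentropy inequality for log-concave densities states that $ES(X)^2\le d$ (Fradelizi et al. 2016). Define

$$\widetilde p=e^{-E\Psi(X)}\{1-S/(4d)\}_+^{4d}.$$

For $m\ge4$, we have $1-t^2/m\le e^t(1-t/m)_+^m\le1$. Thus $\widetilde p\le p$ and $\int\widetilde p\ge3/4$.

After normalization, $\widetilde p$ is the $x$-marginal of the uniform law on the convex body

$$K=\{(x,t)\in\mathbb R^d\times\mathbb R^{4d}:|t|\le1-S(x)/(4d)\}.$$

Under $p$, every variable $x_1-\beta^Tx_{-1}$ is log-concave with variance at least one, so its density is at most one. Under the uniform law on $K$, its density is at most $4/3$, and its variance is therefore at least $(3/4)^2/12=3/64$. By symmetry, including $t$ in the regression does not reduce this variance.

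Now (13), with $q+1=5d$, gives $L\ge1/(40\sqrt d)$. The overlap

$$O(h)=\int\min\{p(x),p(x+he_1)\}\,dx$$

satisfies $O(L)\ge3/(4e)$, since passing to marginals can only increase overlap. It is log-concave by Prékopa's theorem, and $O(0)=1$. For $h\le L$, we obtain

$$1-O(h)\le(h/L)\log(4e/3)\le52h\sqrt d.$$

For $h>L$, the right side exceeds one. This proves (2).

*Step 3: conditional variance.* Let $m(X_{-j})$ be the maximum of the conditional density of $X_j$. For a univariate log-concave density, the total variation distance to its translate by $h$, divided by $h$, tends to its maximum as $h\downarrow0$. Fatou's lemma and (2) give

$$Em(X_{-j})\le52\sqrt{d(\Sigma^{-1})_{jj}}.$$

The conditional variance is at least $1/\{12m(X_{-j})^2\}$. Jensen's inequality now gives (3). □

**Proof of Proposition 1.** Write the density of $\mu$ as $p(x,z)$, where $x$ is the $j$th coordinate, and let $p_j$ be its marginal. With $b$ as in Sect. 3.2, put

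$$q_x(z)=\min\{p(x,z),p(x+b,z)\},\qquad o(x)=\int q_x(z)\,dz.$$

We have $o\le p_j$, and (2) gives $\int(p_j-o)\le c_0/4$. Each of $[-2,-1]$ and $[1,2]$ thus contains a point where $o\ge c_0/2$. Since $o$ is log-concave, $o\ge c_0/2$ throughout $I$. Log-concavity of $p$ also gives

$$p(x',z)\ge q_x(z)\quad\text{for }x'\in[x,x+b],\qquad\text{with }\int q_x\ge c_0/2\ \text{ for }x\in I. \tag{14}$$

Divide $I$ into $N$ equal blocks, and call a union of two adjacent blocks a window. Each window $\mathcal W$ has length at most $b$, and each point lies in at most two windows. By (14),

$$\mathcal D(f):=\sum_{\mathcal W}\inf_c\int_{\mathcal W}(f-c)^2\lesssim E\{f(X_j)+R(X_{-j})\}^2.$$

Let $\widetilde f$ linearly interpolate the block means of $f$ at the block midpoints, and be constant on the two outer half-blocks. Comparing adjacent means gives

$$\int_I(f-\widetilde f)^2+N^{-2}\int_I(\widetilde f')^2\lesssim\mathcal D(f).$$

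The Legendre equation implies

$$\sum_kk(k+1)\theta_k(\widetilde f)^2\le\int_I(1-x^2)(\widetilde f')^2.$$

Since $v_k^{-1}\le\min(1,k^2/d)$ and $N^2\asymp d$, we conclude that

$$\sum_{k\ge1}\theta_k(f)^2/v_k\lesssim\mathcal D(f). \tag{15}$$

This proves (4). □

Write $\|F\|_n^2=n^{-1}\sum_iF(X_i)^2$, and use the same notation for vectors in $\mathbb R^n$.

**Lemma 4** *Under (C1) and (C5), with probability tending to one, the following holds for every $j$ and every $F=f(x_j)+R(x_{-j})\in\mathcal V_j$:*

$$\sum_{k\ge1}\theta_k(f)^2/v_k\lesssim\|F\|_n^2.$$

*Proof* Let $\mathcal C$ and $\mathcal C'$ be grid cells, possibly equal, in one window. Their length is $h=2/J$. Put

$$\omega=\sup\{|f(x)-f(x')|:x\in\mathcal C,\ x'\in\mathcal C'\}.$$

For any constant $c$, the supremum of $|f+c|$ on one of these cells is at least $\omega/2$. By Markov's inequality for polynomials, $|f+c|\ge\omega/4$ on an interval of length $\gtrsim h$. Hence (14) yields

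$$P\{X_j\in\mathcal C\cup\mathcal C',\ |F(X)|\ge\omega/4\}\gtrsim h. \tag{16}$$

For fixed cells, these events form a class of VC dimension $O(p_n)$, where

$$p_n=\dim\mathcal V_j\lesssim d(d\sqrt n)^{1/\alpha}\log n.$$

By the relative VC inequality (Boucheron et al. 2005, Theorem 5.1), all of them have empirical frequency at least half their probability, except on an event of probability at most $\exp(Cp_n\log n-cnh)$. Condition (C5) gives $nh/(p_n\log n)\to\infty$. A union bound covers all $j$ and all pairs of cells. On the resulting event,

$$h\omega^2\lesssim n^{-1}\sum_iF(X_i)^2\,1\{X_{ij}\in\mathcal C\cup\mathcal C'\}.$$

Finally,

$$\inf_c\int_{\mathcal W}(f-c)^2=\frac1{2|\mathcal W|}\iint_{\mathcal W^2}\{f(x)-f(x')\}^2\,dx\,dx'.$$

Summing over pairs of cells, and then over windows, gives $\mathcal D(f)\lesssim\|F\|_n^2$. Apply (15). □

**Proof of Theorem 2.** With probability tending to one, all covariates lie in $[-B_n,B_n]$, and Lemma 4 holds for the full sample and for each half. We work on this event, which depends only on the covariates.

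Taylor approximation gives $F^\circ\in\mathcal V_j$ within $O(n^{-1/2})$ of the regression function on $[-B_n,B_n]^d$. Its $j$th component is within $O(n^{-1/2})$ of $g_j$. By (C3) and (C4),

$$\widehat Y_i=F^\circ(X_i)+e_i+\eta_i,$$

where $\|\eta\|_n=O_p(n^{-1/2})$ uniformly in $j$. Given the covariates, the $e_i$ are independent, centred and sub-Gaussian.

By Lemma 4, the map $\mathcal L$ from a response vector to the fitted Legendre coefficients is well defined and linear. Least squares is a contraction, so

$$\sum_k(\mathcal Ly)_k^2/v_k\lesssim\|y\|_n^2.$$

Writing $\theta=(\theta_k(g_j))_{k\ge1}$, we obtain

$$\widehat\theta_j=\theta+\beta+\xi,\qquad\xi=\mathcal Le,\qquad\max_j\sum_k\beta_k^2/v_k=O_p(n^{-1}). \tag{17}$$

By duality, for every finitely supported $a$, the variable $\langle a,\xi\rangle$ is conditionally sub-Gaussian with variance proxy $Cn^{-1}\sum_kv_ka_k^2$.

(i) The stochastic contribution to the squared error is $O_p(n^{-1}\sum_{k\le m_0}v_k)=O_p\{(m_0+d)/n\}$. By (17), $\sum_k\beta_k^2=O_p(d/n)$. Jackson's approximation theorem gives $\sum_{k>m}\theta_k^2\lesssim m^{-2\alpha}$ for $m\ge r$. Adding these three bounds proves (i).

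(ii) Restrict all vectors to $2\le k\le m_1$, and put $\|a\|_\pm^2=\sum_kv_k^{\pm1}a_k^2$. Note that $\sum_kv_k^2\lesssim m_1+d^2$. Let $\gamma_n=\sqrt{\log n/n}$. By (17), the sub-Gaussian bound and a union bound, the following hold with probability tending to one, for all $j$ and both halves:

$$\|\beta\|_-\le\gamma_n,\qquad\|\xi\|_+\lesssim(\sqrt{m_1}+d)\gamma_n,\qquad|\langle\theta,\xi\rangle|\lesssim\sqrt d\,|\theta|\gamma_n.$$

The vectors $\xi^{(1)}$ and $\xi^{(2)}$ are conditionally independent, so we may also require

$$|\langle\xi^{(1)},\xi^{(2)}\rangle|\lesssim\|\xi^{(1)}\|_+\gamma_n.$$

Bound each term involving $\beta$ by $|\langle\beta,a\rangle|\le\|\beta\|_-\|a\|_+$, and use $\|\beta\|_+\le(1+d)\|\beta\|_-$. Expanding $S_j$ gives

$$\big|S_j-|\theta|^2\big|\lesssim|\theta|\,r_n\sqrt{\log n}+r_n^2\log n=o(\rho_n)|\theta|+o(\rho_n^2).$$

If $j\notin M_1$, then $\theta=0$. If $j\in M_1$, then $|\theta|\ge\Delta_j-Cm_1^{-\alpha}\ge(2-o(1))\rho_n$. Thus Step 2 recovers $M_1$. Similarly,

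$$\max_j|\widehat\theta^{(1)}_{j1}-\theta_1(g_j)|=O_p(\sqrt d\,\gamma_n)=o_p(\rho_n),$$

so Step 3 recovers $M_2$ and $M_3$. □

**Proof of Theorem 3.** It suffices to treat the two terms in each rate separately.

*The design of Example 2.* The density of $Z$ is proportional to $\exp(\sum_lz_l)$ on the convex set $\{\sum_le^{\kappa z_l}\le s/\kappa\}$. Hence $X$ is log-concave. With $\psi^{(1)}$ denoting the trigamma function,

$$\operatorname{Cov}(Z)=\kappa^{-2}\{\psi^{(1)}(1/\kappa)\,{\rm Id}-\psi^{(1)}(1+s/\kappa)\,\mathbf 1\mathbf 1^T\}.$$

We have $\kappa^2+1/2\le\psi^{(1)}(1/\kappa)\le\kappa^2+2$ and $s\psi^{(1)}(1+s/\kappa)\le\kappa$. So the eigenvalues of $\operatorname{Cov}(Z)$ lie in $[1/2,3]$. The map $(X_1,Z)\mapsto X$ and its inverse have norm at most two, which gives the stated covariance bounds. Since $D_0\sim{\rm Beta}(1,s/\kappa)$, we have $ED_0^2\le2\kappa^2/s^2$ and $EF_\kappa^2\le2e^2$.

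*Truncation.* In the components of $F_\kappa$ with index above one, replace $e^{\kappa x}$ by $e^{\kappa x}\chi(\kappa x-t_n)$. Here $\chi$ is a fixed smooth function, equal to one on $(-\infty,0]$ and zero on $[1,\infty)$, and $e^{t_n}=3e\log n$. These components have supremum norms $O(\log n)$ and Hölder seminorms $O(\kappa^\alpha\log n)$.

Each $D_l$ is stochastically smaller than a ${\rm Beta}(1,s/\kappa)$ variable, so $P(sD_l/\kappa>t)\le e^{-t}$. The probability that truncation affects any observation is therefore at most $nsn^{-3}\to0$.

For $\kappa=1$, also replace the first component by $s+\sqrt s\,x$. This changes $F_1$ by $O(1)$ on the support. For $\kappa=\sqrt s$, cut off the first component smoothly outside $[-1,1]$. Call the resulting functions $\widetilde F_\kappa$.

*The term $\sqrt{d/n}$.* Take a baseline model with $g_1=0$ and all other components equal to one fixed smooth function. Choose that function to be nonaffine on every interval and to have a small Hölder seminorm. Form the alternative by adding $c_1n^{-1/2}\widetilde F_\kappa$.

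Without truncation, the Kullback–Leibler divergence between the two samples is $O(c_1^2)$. Their total variation distance is thus at most $1/2$ for small $c_1$ and large $n$.

Centre each covariate and multiply it by $70$. By Example 1 and the exponential tails of log-concave variables, (C1) then holds for an absolute $c_0$. Effect sizes change only by constant factors. For small $c_1$, condition (C2) holds when $\kappa=1$. It also holds when $\kappa=\sqrt s$, provided that $d^\alpha\log^2n\le n$.

Under both hypotheses, $\Delta_l$ is bounded below for all $l>1$. Under the alternative, $g_1$ is affine with slope of order $\sqrt{d/n}$ if $\kappa=1$, and has $\Delta_1\asymp\sqrt{d/n}$ if $\kappa=\sqrt s$. The two-point testing bound gives the term $\sqrt{d/n}$ in (i)–(iii).

*The univariate terms.* Take $X$ uniform on $[-2,2]^d$ and $g_l=0$ for $l>1$. The term $n^{-\alpha/(2\alpha+1)}$ is the classical $L^2$ lower bound for univariate Hölder regression (Stone 1982).

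For testing, we use the construction of Ingster (1993). Let $g_\sigma$ consist of $m_1$ disjoint smooth bumps in $I$, each orthogonal to affine functions, with independent random signs $\sigma$ and height $h=c_1m_1^{-\alpha}$. Then $\Delta_1\asymp h$. Under $g_1=0$, the second moment of the mixture likelihood ratio is

$$E_{\sigma,\sigma'}\{E_Xe^{g_\sigma g_{\sigma'}}\}^n\le\exp(Cn^2h^4/m_1+Cnh^4)\le\exp\{Cc_1^4+o(1)\}.$$

For small $c_1$, the total variation distance is at most $1/2$. This gives the remaining term in (ii) and (iii). □

**Verification of Example 3.** Condition on $T_1,\dots,T_n$. Let $m(t)=\#\{i:T_i\ge t\}$ and $R(t)=\#\{i:Y_i\ge t\}$, and let $\Lambda$ be the cumulative censoring hazard. For $t<\max_iT_i$, the variable $R(t)$ is binomial with $m(t)$ trials and success probability at least $c_0$. Thus $E[1\{R(t)>0\}/R(t)]\le2/\{c_0m(t)\}$.

On $\{\delta_i=1\}$, the relative Kaplan–Meier error at $T_i$ equals the value of its usual martingale just before $T_i$ (Fleming and Harrington 1991, Sect. 3.2). The second moment of that martingale is at most

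$$c_0^{-2}\int_{t<T_i}E\frac{1\{R(t)>0\}}{R(t)}\,d\Lambda(t)\le2c_0^{-3}\int_{t<T_i}\frac{d\Lambda(t)}{m(t)}.$$

Summing over $i$ cancels $m(t)$ and gives at most $2c_0^{-4}$. Truncation at $c_0$ only reduces the error. Since $T$ is bounded and $x\mapsto1/x$ is Lipschitz on $[c_0,1]$, condition (C4) follows. □

## References

Berman RJ, Berndtsson B (2013) Real Monge–Ampère equations and Kähler–Ricci solitons on toric log Fano varieties. Ann Fac Sci Toulouse Math 22:649–711

Bizeul P, Klartag B, Lehec J (2026) Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474

Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: a survey of some recent advances. ESAIM Probab Stat 9:323–375

Buja A, Hastie T, Tibshirani R (1989) Linear smoothers and additive models. Ann Stat 17:453–510

Caffarelli LA (2000) Monotonicity properties of optimal transportation and the FKG and related inequalities. Commun Math Phys 214:547–563

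Cordero-Erausquin D, Figalli A (2019) Regularity of monotone transport maps between unbounded domains. Discrete Contin Dyn Syst 39:7101–7112

Cordero-Erausquin D, Klartag B (2015) Moment measures. J Funct Anal 268:3834–3866

Fathi M (2019) Stein kernels and moment maps. Ann Probab 47:2172–2185

Fleming TR, Harrington DP (1991) Counting processes and survival analysis. Wiley, New York

Fradelizi M, Madiman M, Wang L (2016) Optimal concentration of information content for log-concave densities. In: High dimensional probability VII. Birkhäuser, pp 45–60

Glazer I, Mikulincer D (2022) Anti-concentration of polynomials: dimension-free covariance bounds and decay of Fourier coefficients. arXiv:2108.04268

Glazer I, Mikulincer D (2026) Anti-concentration of polynomials: $L^p$ balls and symmetric measures. arXiv:2603.22664

Gregory K, Mammen E, Wahl M (2021) Statistical inference in sparse high-dimensional additive models. Ann Stat 49:1514–1536

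Guo Z, Zhang CH (2022) Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. Stoch Process Appl 150:1037–1058

Huang J, Wei F, Ma S (2012) Semiparametric regression pursuit. Stat Sin 22:1403–1426

Ingster YI (1993) Asymptotically minimax hypothesis testing for nonparametric alternatives I. Math Methods Stat 2:85–114

Kannan R, Lovász L, Simonovits M (1995) Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput Geom 13:541–559

Klartag B (2014) Logarithmically-concave moment measures I. In: Geometric aspects of functional analysis. Lecture Notes in Mathematics, vol 2116. Springer, pp 231–260

Koul H, Susarla V, Van Ryzin J (1981) Regression analysis with randomly right-censored data. Ann Stat 9:1276–1288

Liu L, Wang H, Liu Y, Huang J (2021) Model pursuit and variable selection in the additive accelerated failure time model. Stat Pap 62:2627–2659

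Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. Random Struct Algorithms 30:307–358

Meier L, van de Geer S, Bühlmann P (2009) High-dimensional additive modeling. Ann Stat 37:3779–3821

OpenAI (2026) The logarithmic Brunn–Minkowski conjecture. Preprint (cited from memory)

Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. Ann Stat 10:1040–1053

Stone CJ (1985) Additive regression and other nonparametric models. Ann Stat 13:689–705

Wahl M (2014) A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088

Zhang HH, Cheng G, Liu Y (2011) Linear or nonlinear? Automatic structure discovery for partially linear models. J Am Stat Assoc 106:1099–1112
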